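# When Are Slices Complete? Bounded Chains and Exact Reads-From Prediction of Races and Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predicting bugs modulo reads-from equivalence takes linear memory in the worst case, so constant-space predictors give up completeness. The $k$-sliced reorderings of Farzan and Mathur reach reads-from equivalence in the limit, but their guarantee requires $k$ to grow with the length of the run.

We bound the number of slices by two structural parameters of the observed run. One is the length $\ell$ of its longest *chain* of contended write–read blocks. The other is the number $h$ of such blocks that can be open at once. If a data race, an order violation or a fixed pattern occurs in some reads-from equivalent run, then $O((4\ell+3)^h)$ slices expose it. The same holds for a wider class of regular specifications, which we call *pliable*, and the exponent is optimal up to a constant factor. Over a fixed alphabet, this gives constant-space monitors that are sound on all runs, complete on runs with bounded chains, and able to check that bound themselves.

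We also prove a converse. Take any set of runs over a fixed alphabet, allow events to be marked, and allow one extra thread to write to the contended variables. Then either chains are bounded and a fixed number of slices is complete for each pliable specification, or no finite-state monitor decides a certain four-event pattern. Finally, a given race can be decided in time $f(\ell,h)\cdot n|\mathcal T|\log n$ on runs with $n$ events and $|\mathcal T|$ threads, for any number of variables.

## 1 Introduction

A runtime monitor reads one execution of a program and reports whether it lies in a language $L$ of erroneous runs. For a concurrent program, the verdict depends on the scheduler. A *predictive* monitor reduces this dependence: given a run $\sigma$, it asks whether some equivalent run lies in $L$. The most generous sound choice of equivalence, when nothing is known about the program or its values, is *reads-from equivalence* $\equiv_{\mathsf{rf}}$. It permits every reordering that keeps the order within each thread and the source of each read.

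This freedom is expensive. A one-pass algorithm needs linear space even to decide whether two given events can be flipped [8]. Constant-space predictors therefore explore only part of the equivalence class [3, 4, 8].

Farzan and Mathur [9] recently organized this compromise into a hierarchy. A run $\rho\equiv_{\mathsf{rf}}\sigma$ is a *$k$-sliced reordering* of $\sigma$ if it is a concatenation of $k+1$ subsequences of $\sigma$, called *slices*. For fixed $k$, every regular specification can be monitored in constant space, and the hierarchy converges to $\equiv_{\mathsf{rf}}$. However, convergence is guaranteed only at $k=|\sigma|-1$. When a monitor with fixed $k$ stays silent on a long run, we learn nothing about the rest of the class. This leads to the question of this paper:

> *On which runs is a fixed number of slices as good as reads-from equivalence itself? Where it is not, could another constant-space monitor do better?*

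An example suggests the answer. Call a write together with its readers a *block*. No other write to the same variable may occur while a block is in progress. Suppose that thread $T_2$ runs $\mathtt w(y)\,\mathtt w(x)\,\mathtt w(y)\cdots$, and that afterwards thread $T_1$ runs

$$\mathtt w(x)\ \mathtt w(y)\ \mathtt r(x)\ \mathtt w(x)\ \mathtt r(y)\ \mathtt w(y)\ \mathtt r(x)\ \cdots$$

Each block of $T_1$ starts before the previous one ends. To move the writes of $T_2$ into this stretch, we must place them one at a time, and each costs a slice. If $T_1$ instead repeats $\mathtt w(x)\,\mathtt w(y)\,\mathtt r(y)\,\mathtt r(x)$, all of $T_2$ fits between two repetitions.

We call the first structure a *chain*. A general chain can pass between threads by following the flow of data. Only *contended* blocks count, meaning those that causality leaves unordered with some other block on their variable. Write $\ell$ for the length of the longest chain, and $h$ for the largest number of contended blocks that can be open at once. We prove four results.

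- **R1. Completeness (Theorem 4.7).** For each *pliable* regular specification, $O((4\ell+3)^h)$ slices find a violation whenever $\equiv_{\mathsf{rf}}$ does. Pliable specifications include races, order violations, interrupted transactions and pattern languages. For even $h$ and $\ell\ge h^2$, more than $\ell^{h/4}$ slices can be necessary (Theorem 7.1).

- **R2. Monitors that certify their silence (Theorem 5.1).** Fix an alphabet, a pliable specification and a bound on chains. A constant-space monitor either gives the exact verdict modulo $\equiv_{\mathsf{rf}}$ or correctly reports a longer chain.

- **R3. A dichotomy (Theorem 5.2).** Take any set of runs over a fixed alphabet. Extend it by allowing marks and one extra thread that writes to contended variables. On the extended set, pliable specifications have exact constant-space monitors if and only if chains are bounded. Whenever such monitors exist, slices provide them.

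- **R4. Unbounded alphabets (Theorem 6.1).** Deciding a given race is fixed-parameter tractable in $\ell$ and $h$. The running time is near-linear in the length of the run and linear in the number of threads. It does not otherwise depend on the number of variables.

As in [9], a reordering always contains all the events of the run.

**Organization.** Section 2 recalls the model, and Section 3 introduces chains. Section 4 proves completeness. Section 5 derives the monitors and the dichotomy, and Section 6 treats unbounded alphabets. Section 7 discusses tightness, Section 8 covers related work, and Section 9 concludes. Some proofs appear in the appendix.

## 2 Preliminaries

**Runs and events.** An event $\langle t,op(x)\rangle$ has a thread $t\in\mathcal T$, an operation $op\in\{\mathtt w,\mathtt r\}$ and a variable $x\in\mathcal X$. It also carries a *mark* from a finite set containing $\{0,1,2,3,4\}$, where $0$ means unmarked. Marks let specifications refer to particular events and play no other role. The alphabet of event labels is $\Sigma$.

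A run $\sigma$ is a sequence of distinct events, with event set $E$ and order $<_\sigma$. *Program order* is $<_\sigma$ restricted to each thread. The *source* of a read is the last earlier write to its variable, if there is one. As in [9], a critical section is modeled by a write to the lock followed by a read of that write in the same thread.

**Reorderings.** We write $\sigma\equiv_{\mathsf{rf}}\rho$ if the two runs have the same events, program order and sources. Let

$$[L]=\{\sigma\mid \rho\in L\text{ for some }\rho\equiv_{\mathsf{rf}}\sigma\}.$$

A sequence of events *fits in $k$ slices* if it is a concatenation of at most $k$ subsequences of $\sigma$. A *drop* is an adjacent pair $e\,f$ with $f<_\sigma e$. A sequence fits in $k+1$ slices exactly when it has at most $k$ drops. Let $\mathsf{Pre}_k(L)\subseteq[L]$ be the set of runs $\sigma$ for which some equivalent $\rho\in L$ fits in $k+1$ slices.

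**Theorem 2.1** ([9, Theorem 7.4]). *If $L$ is regular and $k\ge1$, then $\mathsf{Pre}_k(L)$ is regular.*

Marks do not affect this result. Once each event is labeled with its slice, the new order is first-order definable. Equivalence and membership in $L$ are then expressible in monadic second-order logic (MSO).

## 3 Chains

Fix a run $\sigma$. Every notion in this section depends only on its class under $\equiv_{\mathsf{rf}}$.

### 3.1 Contended blocks

A *block* $A$ consists of a write $w_A$ and all reads whose source is $w_A$. It is *open* at a set $P\subseteq E$ if $w_A\in P$ and $A\not\subseteq P$.

Let $\sqsubseteq$ be the reflexive transitive closure of three kinds of pairs: program order, each write before its readers, and each read without a source before every write to its variable. For distinct blocks $A,B$ on one variable, write $A\ll B$ if $w_A\sqsubseteq e$ for some $e\in B$.

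**Definition 3.1 (Contention).** A block $A$ is *contended* if some other block $B$ on its variable satisfies neither $A\ll B$ nor $B\ll A$. A variable is contended if one of its blocks is. The *forced order* $\preceq$ is the reflexive transitive closure of $\sqsubseteq$ and the pairs $(e,w_B)$ with $e\in A$ and $A\ll B$.

**Lemma 3.1.** *An ordering $\rho$ of $E$ is equivalent to $\sigma$ if and only if it extends $\preceq$ and never starts a contended block while another contended block on the same variable is open.*

*Proof.* By the definition of sources, $\rho\equiv_{\mathsf{rf}}\sigma$ exactly when $\rho$ extends $\sqsubseteq$ and, of any two blocks on one variable, one finishes before the other starts. If $\rho$ extends $\sqsubseteq$ and $A\ll B$, then $B$ cannot finish before $A$ starts. For such a pair, the requirement says that $A$ finishes before $w_B$, which is what $\preceq$ adds. In every remaining pair, both blocks are contended. ∎

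A *cut* is a subset of $E$ that is downward closed under $\preceq$. Every prefix of an equivalent run is a cut. We write $\mathcal O(P)$ for the set of contended blocks open at $P$.

### 3.2 Chain length and overlap

A block $A$ *needs* a block $B$, written $A\rhd B$, if $w_B\preceq e$ for some $e\in A$. In that case $A$ cannot finish until $B$ has started.

**Definition 3.2 (Chain length and overlap).** A *chain* is a sequence $A_1\rhd A_2\rhd\cdots\rhd A_m$ of distinct contended blocks with no *shortcut*, that is, no relation $A_i\rhd A_j$ with $j\ge i+2$. The *chain length* $\ell(\sigma)$ is the largest such $m$, or $0$ if no block is contended. The *overlap* $h(\sigma)$ is the largest value of $|\mathcal O(P)|$ over prefixes $P$ of runs equivalent to $\sigma$.

The next observation underlies both our upper and our lower bounds. It applies to arbitrary blocks.

**Lemma 3.2 (Covering).** *Let $A_1\rhd\cdots\rhd A_m$, and let $P$ be a cut with $w_{A_1}\in P$ and $A_m\not\subseteq P$. Then the first $A_i$ not contained in $P$ is open at $P$. Its index does not decrease as $P$ grows.*

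*Proof.* If $i=1$, then $w_{A_i}\in P$ by assumption. Otherwise $A_{i-1}\subseteq P$ and $A_{i-1}\rhd A_i$ give $w_{A_i}\in P$. Monotonicity is immediate. ∎

**Runs with small parameters.** A variable with only one writing thread is never contended. Neither is a variable for which every write but the first follows, in its own thread, a read of the previous write. A counter incremented under a lock is an example.

The overlap is at most the number of contended variables. If each contended block lies in one thread, and no thread has more than $\gamma$ of them open at once, then also $h(\sigma)\le\gamma|\mathcal T|$. The following condition bounds the chain length. It constrains only the observed run, so predicted runs may still interleave the transactions.

**Proposition 3.3.** *Suppose each thread of $\sigma$ is divided into consecutive transactions, and some equivalent run executes every transaction without interruption. Suppose also that each contended block lies in one transaction, and that the contended blocks of a transaction span nested or disjoint intervals. Then $\ell(\sigma)\le3|\mathcal T|$.*

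## 4 Completeness of Sliced Reorderings

Throughout this section, let $\ell=\ell(\sigma)$, $h=h(\sigma)$ and $K=(4\ell+3)^h$.

### 4.1 Travelling between two cuts

**Overview.** We show that any factor of an equivalent run can be replaced by one that fits in $K$ slices. Between two cuts at which nothing is open, we can simply follow $\sigma$. If no such cut is available, a chain covers the whole factor. Each block of this chain stays open on one part of the factor, and there it can be ignored. This permits an induction on the number of open blocks.

**Definition 4.1 (Schedules).** Let $J\subseteq I$ be cuts. A *schedule* from $J$ to $I$ is an ordering $\pi=e_1\cdots e_n$ of $I\setminus J$ such that:

1. every $P_i=J\cup\{e_1,\dots,e_i\}$ is a cut;
2. if $e_{i+1}$ is the write of a contended block, then no block of $\mathcal O(P_i)$ is on its variable.

The *spanning set* of $\pi$ is $S=\mathcal O(J)\cap\mathcal O(I)$, and its *load* is $\max_i|\mathcal O(P_i)|-|S|$. A cut $Q$ with $J\subseteq Q\subseteq I$ is *quiet* if $\mathcal O(Q)=S$.

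Every cut $Q$ between $J$ and $I$ satisfies $S\subseteq\mathcal O(Q)$. A quiet cut need not be visited by $\pi$. Schedules can be concatenated. By Lemma 3.1, the schedules from $\varnothing$ to $E$ are exactly the runs equivalent to $\sigma$.

In the next three lemmas, $\pi$ is a schedule from $J$ to $I$ with spanning set $S$.

**Lemma 4.1 (Rerouting).** *Quiet cuts are closed under union and intersection. If $Q$ is quiet, the restrictions of $\pi$ to $Q\setminus J$ and to $I\setminus Q$ are schedules from $J$ to $Q$ and from $Q$ to $I$. Both have spanning set $S$ and load at most that of $\pi$.*

*Proof.* For any two cuts $P$ and $Q$,

$$\mathcal O(P\cap Q)\cup\mathcal O(P\cup Q)\ \subseteq\ \mathcal O(P)\cup\mathcal O(Q).\tag{1}$$

Indeed, a block open at $P\cap Q$ has its write in both cuts and a reader missing from one. A block open at $P\cup Q$ has its write in one cut and a reader missing from both. This gives the first claim.

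Suppose $\pi$ executes an event at the cut $P$. The restriction containing that event executes it at $P\cap Q$ or at $P\cup Q$, and both are cuts. Since $\mathcal O(Q)=S\subseteq\mathcal O(P)$, inclusion (1) shows that no additional block is open there. So both restrictions are schedules. Their spanning sets are $\mathcal O(J)\cap S=S$ and $S\cap\mathcal O(I)=S$, and the bound on load follows. ∎

**Lemma 4.2 (Sorting).** *If $J$ and $I$ are both quiet, the restriction of $\sigma$ to $I\setminus J$ is a schedule from $J$ to $I$.*

*Proof.* The restriction visits only cuts, because $\sigma$ extends $\preceq$. Suppose it starts a contended block $B$ while a contended block $A$ on the same variable is open.

If $A\in S$, then $A$ is also open when $\pi$ starts $B$, which is impossible. Otherwise $A$ is open at neither $J$ nor $I$, but is open at a cut between them. Hence $A\subseteq I\setminus J$. Then $w_A<_\sigma w_B<_\sigma r$ for a reader $r$ of $A$, which is also impossible. ∎

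**Lemma 4.3 (Splitting).** *Suppose $n=|\pi|\ge2$ and no quiet cut lies strictly between $J$ and $I$. Then $\pi$ is a concatenation of at most $\ell$ schedules of smaller load and at most $\ell+1$ single events.*

*Proof.* Consider the graph of $\rhd$ on the contended blocks outside $S$. Let $\mathcal R$ be the set of its vertices reachable from a vertex whose write lies in $P_1$. Let $Q$ be the least cut containing $P_1$ and all blocks of $\mathcal R$. Every vertex whose write lies in $Q$ belongs to $\mathcal R$, so $\mathcal O(Q)\subseteq S$.

If all blocks of $\mathcal R$ were contained in $P_{n-1}$, we would have $P_1\subseteq Q\subseteq P_{n-1}$. Then $Q$ would be a quiet cut strictly between $J$ and $I$. So the graph has a path $A_1\rhd\cdots\rhd A_m$ with $w_{A_1}\in P_1$ and $A_m\not\subseteq P_{n-1}$. Take a shortest such path. It is a chain, so $m\le\ell$.

For $1\le i\le n-1$, let $a(i)$ be the index of the first block of this chain not contained in $P_i$. By Lemma 3.2, $A_{a(i)}$ is open at $P_i$ and $a$ is nondecreasing. Thus $\{1,\dots,n-1\}$ splits into at most $\ell$ intervals on which $a$ is constant.

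For each such interval $[i,j]$, the factor of $\pi$ from $P_i$ to $P_j$ is a schedule. Its spanning set contains $S$ and the further block $A_{a(i)}$, so its load is smaller than that of $\pi$. The remaining events are $e_1$ and the event that follows each factor. ∎

**Theorem 4.4 (Few slices between cuts).** *If there is a schedule of load at most $g$ from $J$ to $I$, then there is one that fits in $(4\ell+3)^g$ slices. In particular, any factor of a run equivalent to $\sigma$ can be rearranged to fit in $K$ slices, and the resulting run is still equivalent to $\sigma$.*

*Proof.* We use induction on $g$. If $g=0$, then $J$ and $I$ are quiet and Lemma 4.2 applies.

Let $g\ge1$ and $F=(4\ell+3)^{g-1}$. First suppose that no quiet cut lies strictly between $J$ and $I$. Lemma 4.3 and the induction hypothesis give a schedule that fits in

$$\ell F+\ell+1\le(2\ell+1)F$$

slices. This bound also holds for a schedule with at most one event.

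Otherwise, let $Q$ be the least quiet cut and $Q'$ the greatest. Two applications of Lemma 4.1 give schedules from $J$ to $Q$, from $Q$ to $Q'$, and from $Q'$ to $I$. All three have the original spanning set and load at most $g$. The first and third have no quiet cut strictly inside, so the previous case applies to them. Lemma 4.2 replaces the second by one slice. The total is at most $2(2\ell+1)F+1\le(4\ell+3)F$.

Finally, a factor of an equivalent run has load at most $h$. ∎

Repeating two-slice moves does not generate $\equiv_{\mathsf{rf}}$ [9]. Theorem 4.4 shows that larger moves do, with a size that depends only on $\ell$ and $h$.

**Corollary 4.5.** *Every $\rho\equiv_{\mathsf{rf}}\sigma$ is reached from $\sigma$ by at most $|\sigma|$ successive $K$-sliced reorderings.*

*Proof.* Suppose the current run agrees with $\rho$ on its first $i$ events. Then the first $i+1$ events of $\rho$ form one slice of it. Apply Theorem 4.4 to the rest of $\rho$, with the current run in the role of $\sigma$. This gives an equivalent run that fits in $K+1$ slices and agrees with $\rho$ on $i+1$ events. ∎

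### 4.2 Pliable specifications

Call a regular language *thread-wise* if membership depends only on the projections of a word to the threads. Examples are any set of single letters and $\Gamma^*$ for any $\Gamma\subseteq\Sigma$. A *$d$-phase language* is a finite union of concatenations of at most $d$ thread-wise languages.

Many familiar bugs have this form:

- Races are unions of languages $\Sigma^*ab\,\Sigma^*$.
- Order violations and patterns [4] have the form $\Sigma^*a_1\Sigma^*\cdots a_j\Sigma^*$.
- An interrupted transaction is a marked beginning, followed by events other than its end, followed by an event of another thread.

Our theorem applies to a larger class. For a regular language with syntactic monoid $M$, let $\omega\ge1$ be such that $s^\omega$ is idempotent for all $s\in M$. For example, $\omega=|M|!$ works. The choice does not affect the next definition.

**Definition 4.2 (Pliable specification).** A regular language $L$ is *pliable* if

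$$p\,u^\omega q\in L\ \Longrightarrow\ p\,(u^\omega v\,u^\omega)^\omega q\in L$$

for all words $p,q,u,v$ such that $u$ and $v$ have the same projection to every thread.

**Proposition 4.6.** *Thread-wise languages are pliable. Pliable languages are closed under union, intersection and concatenation. Hence every $d$-phase language is pliable.*

**Putting it together.** A violation of a pliable specification tolerates enough rearrangement for Theorem 4.4 to apply.

**Theorem 4.7 (Completeness).** *For every pliable $L$ there is a constant $c_L$, depending only on the size of its syntactic monoid, with the following property. If $\sigma\in[L]$, then some run in $L$ is equivalent to $\sigma$ and fits in*

$$c_L\cdot(4\ell(\sigma)+3)^{h(\sigma)}$$

*slices. For a $d$-phase language, the bound holds with $d$ in place of $c_L$.*

*Proof.* For a $d$-phase language, apply Theorem 4.4 to each of the at most $d$ factors of a witness. The thread projections of each factor are unchanged.

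In general, let $\varphi:\Sigma^*\to M$ be the syntactic morphism and let $\omega=|M|!$. By Ramsey's theorem, there is an $R$ such that every coloring of the pairs of an $R$-element set with $|M|^2$ colors has a monochromatic subset of size $3\omega+1$.

Choose a witness $\rho\in L$, $\rho\equiv_{\mathsf{rf}}\sigma$, with the fewest drops. Suppose it has at least $R(K+3)$ drops. Cutting at every $(K+3)$-th drop gives $R$ cut points, with at least $K+2$ drops inside the factor between any two of them. For cut points $i<j$, let $u_{ij}$ be this factor and $v_{ij}$ its replacement from Theorem 4.4. Color the pair by $(\varphi(u_{ij}),\varphi(v_{ij}))$.

Take $3\omega+1$ cut points all of whose pairs have one color $(s,t)$. Then $s^2=s$. These points delimit $3\omega$ consecutive factors, with total value $s$. Group the factors in threes, and replace the middle factor of each group.

The new run is equivalent to $\sigma$. The value $s=s^\omega$ has become $(s^\omega t\,s^\omega)^\omega$, so pliability keeps the run in $L$. Each replacement removes at least $K+2$ drops. It creates at most $K-1$ drops inside the factor and two at its ends. This contradicts the choice of $\rho$.

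Hence $\rho$ fits in $R(K+3)\le4RK$ slices, and we take $c_L=4R$. ∎

## 5 Predictive Monitoring Modulo Reads-From Equivalence

In this section $\Sigma$ is fixed, so a constant-space streaming monitor is a finite automaton.

### 5.1 Exact monitors for bounded chains

**Theorem 5.1.** *For every pliable $L$ and every bound $\ell_0$, there is a constant-space, linear-time streaming monitor that ends each run $\sigma$ with one of three verdicts: "$\sigma\in[L]$", "$\sigma\notin[L]$" or "$\ell(\sigma)>\ell_0$". The verdict is always true.*

*Proof.* Program order and sources are first-order definable, and MSO expresses transitive closure. Representing each block by its write, we can therefore define $\sqsubseteq$, $\ll$, $\preceq$, contention and $\rhd$ in MSO. The existence of a chain of length $\ell_0+1$ is then definable too. By the Büchi–Elgot–Trakhtenbrot theorem, the runs with $\ell(\sigma)>\ell_0$ form a regular language.

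Run its automaton alongside the automaton of Theorem 2.1 for $k=c_L(4\ell_0+3)^{|\mathcal X|}$. If the slice automaton accepts, report $\sigma\in[L]$. Otherwise, report a long chain if there is one. If there is none, then $h(\sigma)\le|\mathcal X|$ and Theorem 4.7 give $\sigma\notin[L]$. ∎

### 5.2 A dichotomy

A long chain can be harmless in a run where nothing has to pass through it. We therefore test a set of runs against a minimal environment: one extra thread that only writes. For locks, this corresponds to a client that releases each lock as soon as it acquires it.

**Definition 5.1 (Probing).** Let $\mathcal C$ be any set of runs that do not use the thread $t_\star$. The set $\mathcal C^+$ consists of the runs obtained from some $\sigma\in\mathcal C$ by appending zero or more writes of $t_\star$ to variables contended in $\sigma$, and then marking the events arbitrarily.

Let $L_\star$ be the set of runs that contain events marked $1,2,3,4$ in this order. It is pliable.

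**Theorem 5.2 (Dichotomy).** *The following are equivalent.*

1. *Chain length is bounded on $\mathcal C^+$.*
2. *For every pliable $L$, some $\mathsf{Pre}_k(L)$ agrees with $[L]$ on $\mathcal C^+$.*
3. *For every pliable $L$, some finite automaton agrees with $[L]$ on $\mathcal C^+$.*
4. *Some finite automaton agrees with $[L_\star]$ on $\mathcal C^+$.*

The set $\mathcal C$ need not be regular or even decidable. The automaton in (4) need not construct a reordering, and it may answer arbitrarily outside $\mathcal C^+$.

*Proof.* Theorem 4.7 gives (1)⇒(2), Theorem 2.1 gives (2)⇒(3), and (3)⇒(4) is immediate. For the last implication, suppose that a deterministic automaton with $N$ states satisfies (4) and that (1) fails.

*Step 1: a recurrent stretch.* Take $\sigma\eta\in\mathcal C^+$ with a sufficiently long chain, where $\eta$ is the appended part. An interior block of a chain has a reader, since otherwise its two neighbors would form a shortcut. So the interior of the chain lies in $\sigma$.

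Appending writes changes neither the blocks of $\sigma$ nor the relations $\ll$ and $\preceq$ within $\sigma$, because all generating pairs point forward. We thus obtain a long $\rhd$-path of distinct blocks of $\sigma$, without shortcuts. Each block on it is contended in $\sigma\eta$, so its variable is contended in $\sigma$.

The *type* of a block is its variable together with the thread of its write. A word of length $R^q$ over $q$ letters has a factor that splits into $R$ nonempty pieces with the same set of letters. To see this, split the word into $R$ equal pieces. If one piece misses a letter, apply induction on $q$ to that piece.

Put $g=2|\mathcal X|+1$ and $R'=1+(N|\mathcal X|+3)g$. Our path has a stretch of $2R'$ consecutive pieces with the same set of types. For each type $\lambda$ in this set and each $c\le R'$, choose a block $B_c^\lambda$ of that type in piece $2c-1$. Let $w_c^\lambda$ be its write.

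The writes $w_c^\lambda$ and $w_{c+1}^\lambda$ share a thread, and their blocks are at least two steps apart on the path. Since there is no shortcut, $w_c^\lambda<_\sigma w_{c+1}^\lambda$.

*Step 2: the types advance together.* We claim that for all types $\lambda,\mu$ and all $c\le R'-g$,

$$w_c^\mu<_\sigma w_{c+g}^\lambda.\tag{2}$$

Suppose not, and let $P$ be the prefix of $\sigma$ before $w_c^\mu$. For $c\le i\le c+g$, we then have $w_i^\lambda\in P$ and $w_i^\mu\notin P$. For $i=c,c+2,\dots,c+2|\mathcal X|$, Lemma 3.2 finds a block open at $P$ on the subpath from $B_i^\lambda$ to $B_{i+1}^\mu$. These subpaths are disjoint, so $|\mathcal X|+1$ blocks are open at $P$. But a prefix of $\sigma$ has at most one open block per variable. This proves (2).

*Step 3: a probe that fits.* Let $x_1,\dots,x_p$ be the variables of the stretch. A *round* is the sequence of unmarked writes by $t_\star$ to $x_1,\dots,x_p$. Let $\eta_m$ consist of a write by $t_\star$ to $x_1$ marked $2$, then $m$ rounds, then a write by $t_\star$ to $x_1$ marked $3$.

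Fix a type $\lambda$. In $\sigma$, mark $a=w_1^\lambda$ with $1$ and $b=w_{1+(Np+3)g}^\lambda$ with $4$. Leave all its other events unmarked. Every $\sigma\eta_m$ belongs to $\mathcal C^+$.

The probe $\eta_N$ has $Np+2$ writes. Insert its $j$-th write into $\sigma$ immediately before a chosen write $w_{1+jg}^\mu$ to the same variable. This changes no source. By (2), the inserted writes keep their order and lie between $a$ and $b$. Hence $\sigma\eta_N\in[L_\star]$, and the automaton accepts it.

Two of its states after $0,1,\dots,N$ rounds coincide. It therefore accepts $\sigma\eta_m$ for arbitrarily large $m$.

*Step 4: long probes do not fit.* Let $z$ be the number of blocks on the subpath from the block of $a$ to the block of $b$. Consider a run in $L_\star$ equivalent to $\sigma\eta_m$. All its rounds lie between $a$ and $b$. Throughout this period, the first unfinished block of the subpath is open, by Lemma 3.2.

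That block cannot stay open for a whole round, because the round writes to its variable. So its index increases in every round, and $m\le z$. This contradicts Step 3. ∎

## 6 Search-Tree Algorithms

The automata of Section 5 grow with the alphabet. We now drop the streaming requirement and let the threads and variables be part of the input.

A *$d$-phase query* assigns a set $\Lambda(e)\subseteq\{1,\dots,d\}$ to each event. It asks for a run $\rho_1\cdots\rho_d\equiv_{\mathsf{rf}}\sigma$ such that $i\in\Lambda(e)$ for every event $e$ of $\rho_i$. For example, to make $e$ and $f$ adjacent, give them the sets $\{2\}$ and $\{3\}$, and give every other event $\{1,4\}$.

**Theorem 6.1.** *Let $\sigma$ have $n$ events, and let $\ell,h\ge1$ be given upper bounds on $\ell(\sigma)$ and $h(\sigma)$. With $k=d(4\ell+3)^h$, a $d$-phase query can be decided in time*

$$O(n|\mathcal T|\log n)+2^{O(kh\log k)}\cdot n|\mathcal T|.$$

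*Proof.* The first term pays for finding the contended blocks and a graph of size $O(n|\mathcal T|)$ whose reachability relation on events is $\preceq$. Appendix B gives the details.

*Assignments.* Let $K=(4\ell+3)^h$. An assignment $s:E\to\{1,\dots,k\}$ orders the events by $s$, breaking ties by $<_\sigma$. The *range* of a block $A$ is the pair $(s(w_A),\max_{e\in A}s(e))$.

Let $A$ precede $B$ in $\sigma$, on the same variable. Ranges $(p,q)$ for $A$ and $(p',q')$ for $B$ are *compatible* if $q\le p'$ or $q'<p$. This says exactly that one block finishes before the other starts. Lowering $q$ or $q'$ preserves compatibility.

Call $s$ *valid* if:

- $\lceil s(e)/K\rceil\in\Lambda(e)$ for every $e$;
- $s$ is nondecreasing along $\preceq$;
- contended blocks on the same variable have compatible ranges.

By Lemma 3.1 and Theorem 4.4, the answer to the query is yes if and only if a valid assignment exists.

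A contended block is *split* if its range $(p,q)$ has $p<q$. Two unsplit blocks are always compatible. A split block is open at a boundary between slices, so a valid assignment splits at most $kh$ blocks. The algorithm searches for these blocks.

*Testing a guess.* A *guess* is a set $Z$ of contended blocks with proposed ranges $(p_A,q_A)$, where $p_A<q_A$ and ranges on the same variable are compatible. Let $D(e)$ be the set of values $c\in\{1,\dots,k\}$ such that:

- $\lceil c/K\rceil\in\Lambda(e)$;
- if $e\in A\in Z$, then $c\le q_A$, and $c=p_A$ when $e=w_A$;
- if $e=w_B$ for a contended $B\notin Z$, then $(c,c)$ is compatible with every proposed range on its variable.

To the graph of $\preceq$, add a *back arc* from each reader of each contended $B\notin Z$ to $w_B$. Suppose that $s(e)\in D(e)$ for all $e$ and that $s$ is nondecreasing along paths of this graph. Then $s$ splits no block outside $Z$, and so it is valid.

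Set $U_1=E$. Let $U_{c+1}$ be the set of events reachable, in zero or more steps, from $\{e\in U_c\mid c\notin D(e)\}$. These sets decrease, and each is closed under reachability. If $U_{k+1}=\varnothing$, then $s(e)=\max\{c\mid e\in U_c\}$ meets the two conditions above, and we answer yes.

*Extending a guess.* Otherwise, tracing back from $U_{k+1}$ gives events $e_1,\dots,e_k$ such that $c\notin D(e_c)$ and each $e_{c+1}$ is reachable from $e_c$. For each $c<k$, find a path from $e_c$ to $e_{c+1}$ with the fewest back arcs.

Let $B_1,\dots,B_m$ be the blocks of the back arcs on one such path, in order. Then $B_{i+1}\rhd B_i$. A repeated block, or a relation $B_j\rhd B_i$ with $j\ge i+2$, would give a path with fewer back arcs. Thus $B_m,\dots,B_1$ is a chain and $m\le\ell$. Together, the paths name at most $k\ell$ blocks, all outside $Z$.

Let $s$ be a valid assignment that gives the blocks of $Z$ their proposed ranges. Then $s(e)\in D(e)$ for every $e$. If $s$ split none of the named blocks, it would be nondecreasing along the paths. Induction on $c$ would give $s(e_c)>c$, which is impossible for $c=k$. So $s$ splits a named block.

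We start from $Z=\varnothing$, branch over the named block and its range, and stop at depth $kh$. If a valid assignment exists, one branch stays consistent with it and must answer yes by that depth. Each node has at most $k^3\ell\le k^4$ children and takes time $(kh)^{O(1)}n|\mathcal T|$. The bound follows. ∎

Trying all pairs of events shows that the existence of a predictable race is also fixed-parameter tractable in $(\ell,h)$. On the runs of Proposition 3.3 with nesting depth $\gamma$, a given race is decided in time $f(|\mathcal T|,\gamma)\cdot n\log n$, however many locks and variables they use.

## 7 Discussion

### 7.1 The number of slices

The bound in Theorem 4.7 is polynomial in $\ell$ and exponential in $h$. This form cannot be improved.

**Theorem 7.1.** *For all $q\ge1$ and $m\ge2$, there is a run with $h(\sigma)\le2q$ and $\ell(\sigma)\le qm+2$ in which two events can be flipped, but every equivalent run that flips them has at least $m^q$ drops.*

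For even $h$ and $\ell\ge h^2$, take $q=h/2$ and $m=\lfloor(\ell-2)/q\rfloor\ge\sqrt\ell$. Then a single order violation needs more than $\ell^{h/4}$ slices.

### 7.2 The class of specifications

Some restriction on specifications is necessary. Let $a$ and $b$ be writes by different threads to different variables. Runs over $\{a,b\}$ have no contended blocks. Yet $[(ab)^*]$ consists of the words with equally many $a$'s and $b$'s, and is not regular.

Among varieties of regular languages, this is the only obstruction. Classically, a variety that omits $(ab)^*$ has all its syntactic monoids in the class $\mathbf{DS}$. These monoids satisfy $(u^\omega v\,u^\omega)^\omega=u^\omega$ whenever every letter of $v$ occurs in $u$ [1, Section 8.1; 16]. So every language in such a variety is pliable.

## 8 Related Work

Sliced reorderings and their monitors are due to Farzan and Mathur [9]. Their earlier linear-space lower bound [8] sets one thread of overlapping blocks against a second thread that mostly writes. Our probe is modeled on that construction. Theorem 5.2 shows that every unbounded family of chains can be used in this way to rule out constant space. Grains [8], granular prefixes [3] and short races [20] obtain efficiency by restricting the reorderings or races that are sought. We restrict the observed run and keep its whole equivalence class.

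The closest precursor is Kahlon's work on *bounded lock chains* [12, 13], which extends the analysis of nested locks [14]. For threads that interact only through locks, he shows that bounded chains allow pairwise reachability with boundedly many context switches. The idea that chains govern the complexity of a witness is his. Our setting has any number of threads, and every read must keep its source. Blocks and chains then cross threads, and the data flow alone can force unboundedly many context switches. Counting slices avoids this problem, because a slice inherits its interleaving from the observed run. Atomicity violations under nested locks have also been predicted without tracking data flow [7].

Mathur, Pavlogiannis and Viswanathan [17] study race prediction in a model where witnesses may omit events. They prove W[1]-hardness in the number of threads. Their *lock-dependence factor* counts reachable critical sections in a graph related to $\rhd$. With this factor, the nesting depth and the number of threads bounded, they obtain time $O(n^{|\mathcal T|})$. They obtain linear time if the witness also reverses only boundedly many pairs of conflicting writes or acquires. Theorem 6.1 needs no bound on reversals, but its parameters count contended data variables as well as locks. Our forced order is one round of the usual saturation rules [19]. The closure in Lemma 4.3 resembles that for synchronization-preserving races [18]. The induction on load parallels arguments that relate pathwidth to long induced paths [11].

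For trace equivalence, witnesses of bounded rank are a classical route to regularity [10, 15]. Regular closures are known for alphabetic pattern constraints [5] and patterns [4]. Algebraic and Ramsey-type methods for rearranging words appear in [2, 6], where $(ab)^*$ is likewise the basic hard language. The Ramsey step in Theorem 4.7 belongs to this tradition. Theorem 4.4 is what makes it usable for $\equiv_{\mathsf{rf}}$, whose classes are not the linearizations of a single partial order.

## 9 Conclusion and Future Work

For pliable specifications, the number of slices needed to match reads-from equivalence is bounded in terms of chain length and overlap. Over a fixed alphabet, and in the presence of marks and a probing thread, bounded chains are also necessary for exact constant-space prediction. In that setting, slices succeed whenever any finite-state method does.

Our constants are large, and we have not measured chain lengths in real executions. It would be useful to do so, and to reduce the doubly exponential dependence on $h$ in Theorem 6.1. Extending that algorithm to witnesses that omit events also requires further work, because removing a reader can change which blocks are contended.

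## A Proofs from Sections 3 and 4

*Proof of Proposition 3.3.* Number the transactions in the order of the uninterrupted run. That run extends $\preceq$, so transaction numbers do not increase along a chain.

Suppose chain blocks $A_i$ and $A_j$ share a thread and $j\ge i+2$. They lie in the same transaction, since otherwise $A_j$ would precede $A_i$ in program order and give a shortcut. All blocks between them then lie in that transaction too.

If some thread contributes four blocks, one transaction therefore contains four consecutive blocks of the chain. Let their intervals be $[s_i,t_i]$ for $i=1,\dots,4$. The chain conditions give

$$s_2\le t_1<s_3\le t_2<s_4\le t_3.$$

The second and third intervals are neither nested nor disjoint, a contradiction. ∎

*Proof of Proposition 4.6.* Choose one $\omega$ that works for all the languages involved, and put $z=(u^\omega v\,u^\omega)^\omega$.

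The word $z$ has the same thread projections as $u^{(2\omega+1)\omega}$, which is syntactically equivalent to $u^\omega$. So thread-wise languages are pliable. Closure under union and intersection is immediate.

Let $L=L_1L_2$ with both factors pliable, and suppose $p\,u^\omega q\in L$. Then $p\,u^\omega u^\omega q\in L$. In any factorization of this word through $L_1L_2$, one copy of $u^\omega$ lies entirely within one factor. Replacing it by $z$ shows that $p\,z\,u^\omega q$ or $p\,u^\omega z\,q$ lies in $L$. Both words are syntactically equivalent to $p\,z\,q$. ∎

## B Proofs from Section 6

*Preprocessing for Theorem 6.1.* Use arcs for consecutive events of a thread and from writes to their readers. For each variable, add an auxiliary node that connects its reads without a source to its writes. This graph has size $O(n)$ and generates $\sqsubseteq$. Compute vector clocks for $\sqsubseteq$, and their maximum over each block, in time $O(n|\mathcal T|)$.

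Give each block an auxiliary end node, with an arc from each of its events. Fix a block $B$ and a thread $t$. List in program order the blocks on the variable of $B$ whose write belongs to $t$. The blocks $A$ with $A\ll B$ form an initial segment of this list, which binary search finds.

If the segment is nonempty, add an arc from the end node of its last block to $w_B$. Earlier blocks of the segment reach $w_B$ through the arcs added between consecutive blocks of the list. The graph now generates $\preceq$ and has size $O(n|\mathcal T|)$.

The blocks of the list that follow this segment and precede $B$ in $\sigma$ form an interval. They are exactly the earlier blocks of the list that $\ll$ does not relate to $B$. If the interval is nonempty, its members and $B$ are contended. Every contended block is found in this way. Difference arrays mark all the intervals in time $O(n|\mathcal T|)$. ∎

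## C Proofs from Section 7

*Proof of Theorem 7.1.*

**Construction.** For each level $j\in\{1,\dots,q\}$, take two threads $V_j,H_j$ and two variables $a_j,b_j$. At level $j$, let $x_i$ be $a_j$ for odd $i$ and $b_j$ for even $i$. A *signal* from $e$ to $f$ is a fresh variable, written just after $e$ in its thread and read just before $f$ in its thread.

A gadget $G$ of level $j$ consists of three consecutive parts:

1. Thread $V_j$ performs writes $v_1,\dots,v_m$, where $v_i$ writes to $x_{i+1}$.
2. If $j>1$, there follow $m$ gadgets $G_1,\dots,G_m$ of level $j-1$.
3. Thread $H_j$ performs $w_1\,w_2\,r_1\,w_3\,r_2\cdots w_m\,r_{m-1}\,r_m$, where $C_i=\{w_i,r_i\}$ is a block on $x_i$.

Add a signal from $v_m$ to $r_m$. If $j>1$, also add, for each $i$, a signal from $v_i$ to the event $v_1$ of $G_i$, and a signal from the event $w_1$ of $G_i$ to $w_i$. All signals point forward.

Let $\sigma$ be one gadget of level $q$. Call a gadget *flipped* in a run if its $w_1$ precedes its $v_1$.

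**Parameters.** Signal variables are written once, so $h(\sigma)\le2q$. Order the threads as

$$V_q<\cdots<V_1<H_1<\cdots<H_q.$$

Signals go upward in this order, and every other block lies in one thread. Hence $\sqsubseteq$ and $\preceq$ never go downward. A chain therefore visits each thread in one contiguous stretch.

Contended blocks of the threads $V_j$ have no readers, so they occur only at the two ends of a chain. Within $H_j$, a block needs every block of an earlier gadget and no block of a later one. A stretch of three or more blocks must therefore lie in one gadget, or it would have a shortcut. Each $H_j$ thus contributes at most $m$ blocks, and $\ell(\sigma)\le qm+2$.

**The top gadget can be flipped.** Define

$$\mathrm{pre}(G)=\mathrm{pre}(G_1)\,w_1,$$

$$\mathrm{post}(G)=v_1\,\mathrm{post}(G_1)\Big(\prod_{i=2}^m\mathrm{pre}(G_i)\,w_i\,r_{i-1}\,v_i\,\mathrm{post}(G_i)\Big)r_m.$$

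At level $1$ the terms for $G_i$ are empty. Signal events stay next to the events they accompany.

The sequence $\mathrm{pre}(G)\,\mathrm{post}(G)$ respects program order and all signals. Gadgets of the same level do not overlap in it. When $v_i$ occurs, the only open block on the two variables of its level is $C_i$, which is on the other variable. So this sequence is equivalent to $\sigma$, and it flips the top gadget.

**Flipping forces drops.** Consider a flipped gadget in any equivalent run. Every $v_i$ lies between $w_1$ and $r_m$. Since $C_1\rhd\cdots\rhd C_m$, Lemma 3.2 shows that the first unfinished block $C_{\alpha(i)}$ is open when $v_i$ occurs.

This block is not on the variable of $v_i$, so $\alpha(i)$ and $i$ have the same parity. The nondecreasing function $\alpha$ is therefore strictly increasing, which gives $\alpha(i)=i$. For $i<m$, the block $C_{i+1}$ is also unfinished at $v_i$. It is on the variable of $v_i$, so it has not started. Thus the run orders these events as

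$$w_1<v_1<w_2<v_2<\cdots<w_m<v_m<r_m.$$

The signals now force every $G_i$ to be flipped. By induction, flipping the top gadget flips all $m^{q-1}$ gadgets of level $1$. Their intervals from $w_1$ to $r_m$ are disjoint, because they share the thread $H_1$. Each contains $m$ disjoint intervals from $w_i$ to $v_i$. Since $v_i<_\sigma w_i$, each of these contains a drop. The run has at least $m^q$ drops. ∎
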